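# Priority Inversion and Attainable Regret in Lexicographic Bandits with Unknown Objective-wise Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies lexicographic multi-armed bandits in which an adversary, moving before the current arm is drawn, corrupts the $j$-th of $M$ objectives by an unknown total amount $C_j$. As in previous work, a bound $\lambda$ on the trade-off between objectives is given. We characterize the matrices $L$ for which some algorithm guarantees expected regret $o(T)+\sum_jL_{ij}C_j$ on every objective $i$. First, every such matrix satisfies $L_{ij}L_{ji}\ge1$. Thus the top objective cannot be shielded from corruptions of the others, although this is possible when the budgets are known. Second, $L$ is attainable if and only if a noiseless one-round game is solvable. In that case, for every $\eta>0$, an anytime algorithm has expected regret $O(\log T)+\sum_j(L_{ij}+\eta)C_j$. Third, we analyze the game when there are at least $M$ arms. For $\lambda=0$, it is solvable exactly when the entries along every cycle of $k$ objectives have product at least $(2/k)^k$. For general $\lambda$, every attainable matrix is matched within a factor $4M^2$ by a rule that fixes finite exchange rates between the objectives. For two objectives and any $\lambda$, we find the exact region attainable for all numbers of arms.

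## 1 Introduction

In a multi-armed bandit (MAB) problem, an agent repeatedly picks one of $K$ arms and sees only that arm's reward. Many applications return several rewards of unequal importance, such as the safety and the cost of a treatment. Lexicographic bandits model this by ranking $M$ objectives, so that no gain on a later objective compensates for a loss on an earlier one [Tekin and Turgay, 2018; Hüyük and Tekin, 2021].

The closest work is Xue *et al.* [2025], who introduced adversarial corruptions into this model. They assume a trade-off bound $\lambda$ and a common corruption budget $C$ for all objectives. Let $\Delta^i(a)$ be the gap of arm $a$ on objective $i$. Up to factors depending on $M$ and $\lambda$, and for fixed confidence, their regret on objective $i$ is $\sum_{\Delta^i(a)>0}(\log T/\Delta^i(a)+C)$ when $C$ is known. It is $\sum_{\Delta^i(a)>0}(KC+1)(\log T)^2/\Delta^i(a)$ when $C$ is unknown. They emphasize that the first objective enjoys the same bound as in a single-objective problem.

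This leaves three issues open. (1) A common budget hides which objective was attacked. A safety measurement may be reliable while click data are fraudulent, and a priority order should prevent the clicks from compromising safety. (2) For unknown $C$, the corruption multiplies the stochastic term. (3) The cited lower bounds are single-objective ones, so they say nothing about how corruption spreads between objectives.

We give each objective its own unknown budget $C_j$ and ask which bounds of the form
$$\mathrm E[R^i(T)]\le o(T)+\sum_{j=1}^M L_{ij}C_j,\qquad i\in[M],\tag{1}$$
are possible on the regrets $R^i(T)$. Strict priorities would mean $L_{ij}=0$ for $j>i$. For $K\ge2$ and a given $\lambda$, our contributions are as follows.

- **Priority inversion is unavoidable.** Suppose an algorithm keeps its first-objective regret at $O(\sqrt{KT})$ whenever that objective is uncorrupted. Then it has linear second-objective regret on an instance with no corruption at all (Theorem 1).
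- **The attainable matrices are characterized exactly** by a one-round game. After an arbitrarily small increase of the entries, $o(T)$ can be replaced by $O(\log T)$ (Theorem 2).
- **The game is solved explicitly** for $\lambda=0$ with $K\ge M$, and for $M=2$ uniformly in $K$ (Theorem 3). In general, for $K\ge M$, it is solved within a factor $4M^2$ by fixed exchange rates (Theorem 4).
- **Two budget-free algorithms attain these matrices** up to an arbitrarily small increase, with stochastic terms $\widetilde O(\sqrt{KT})$ and $O(\log T)$, respectively (Theorems 5 and 6).

## 2 Related Work

### 2.1 Corruption-tolerant Bandits

The corruption model is due to Lykouris *et al.* [2018]. For an unknown budget, Gupta *et al.* [2019] obtained an additive $O(KC)$ term, and Zimmert and Seldin [2021] and Hu and Chen [2025] obtained $O(C)$. With one objective, ignorance of the budget therefore does not change the order of the regret. Jin and Zhou [2026] combined an $O(C)$ term with the Lai–Robbins constant. They also showed that the coefficient of $C$ is at least $2$, which is the case $M=1$ of our lower bound.

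Our first algorithm borrows epoch-wise estimates and inverse-square-gap sampling from Gupta *et al.* [2019], fixed epoch lengths from Hu and Chen [2025], and pessimism from offline learning [Jin *et al.*, 2021]. Our second follows the test-then-switch pattern of Bubeck and Slivkins [2012] and Auer and Chiang [2016]. Like Jin and Zhou [2026], it draws a reference arm from its own past.

### 2.2 Multi-objective Bandits

Xue *et al.* [2026] sharpened the gap-dependent bounds for uncorrupted lexicographic bandits. Shi [2026] studied corrupted vector rewards with one global budget and a prescribed scalarization. Lattimore [2015] characterized a frontier of regret bounds indexed by arms, whereas ours is indexed by pairs of objectives. Passing from cycle inequalities to exchange rates is a classical device of revealed-preference theory [Afriat, 1967]. We are not aware of earlier results on the region defined by (1) for $M\ge2$.

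## 3 Preliminaries

Let $K\ge2$. Vector inequalities are coordinatewise, $\|\cdot\|$ is the maximum norm, $\mathbf 1$ is the all-ones vector, and $\mathbf e_j$ is the $j$-th unit vector. Round $t$ proceeds as follows.

1. Each arm $a$ receives a reward $r_t(a)\in\mathbb R^M$, independent of the past, with mean $\mu(a)\in[0,1]^M$ and 1-sub-Gaussian coordinates.
2. The adversary sees the past and these rewards. It sets $\tilde r_t(a)=r_t(a)+z_t(a)$ with $\|z_t(a)\|\le1$.
3. The agent draws $a_t$ from a distribution $\pi_t$ determined by its past, and observes $\tilde r_t(a_t)$.

Let $c_t$ be the vector with coordinates $c_{t,j}=\max_a|z_t^j(a)|$. The budget of objective $j$ is $C_j=\mathrm E\sum_{t\le T}c_{t,j}$.

**Definition 1 (Regular Table).** *For $\lambda\ge0$, let*
$$\mathcal G=\{d\in\mathbb R^M: d_1\ge0,\ \ d_i\ge-\lambda\max_{j<i}d_j\ \text{ for } i\ge2\}.$$
*A table $\mu:[K]\to\mathbb R^M$ is regular if some arm $a_*$ satisfies $\Delta(a):=\mu(a_*)-\mu(a)\in\mathcal G$ for all $a$.*

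The first nonzero coordinate of a vector in $\mathcal G$ is positive, so $a_*$ is lexicographically optimal. Regularity is exactly the local trade-off assumption of Xue *et al.* [2025], and all instances below are regular. For $\lambda=0$, it says that $a_*$ is best on every objective.

The regret is $R^i(T)=\sum_{t\le T}\Delta^i(a_t)$. We write $D(a)=\|\Delta(a)\|$ and $\Lambda^i=1+\lambda+\dots+\lambda^{i-1}$.

**Definition 2 (Attainable Matrix).** *A matrix $L\in[0,\infty)^{M\times M}$ is attainable if some algorithm satisfies (1) on every instance against every adversary. The algorithm may know $K$, $M$, $\lambda$ and $T$, but not the budgets. The $o(T)$ term may depend on the instance, but not on the adversary.*

**Definition 3 (Admissible Matrix).** *A matrix $L\in[0,\infty)^{M\times M}$ is admissible if, for every table $x:[K]\to\mathbb R^M$, there is a distribution $p=P(x)$ on $[K]$ such that every regular table $\mu$, with gaps $\Delta$, satisfies*
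$$\sum_ap(a)\Delta(a)\le Lc,\qquad\text{where } c_j=\max_a|\mu^j(a)-x^j(a)|.\tag{2}$$

Definition 3 is a one-round game. The agent sees a corrupted table without noise, and must answer well for every explanation of it. The valid pairs $(x,p)$ form a closed set, so we may take the rule $P$ to be Borel measurable.

## 4 Attainable Guarantees of Budget-free Algorithms

### 4.1 Priority Inversion

We begin with the question that motivates the paper:

*Can the first objective be protected from corruptions of the others?*

With known budgets it can. It suffices to run elimination, as in Xue *et al.* [2025], with a separate confidence width for each objective.

**Proposition 1.** *Suppose the agent knows $T$ and sure upper bounds $\bar C_j$ on $\sum_tc_{t,j}$. Then there is an algorithm with*
$$\mathrm E[R^i(T)]=O\Big(1+\sum_{\Delta^i(a)>0}\Big(\frac{(\Lambda^i)^2\ln(2KMT)}{\Delta^i(a)}+\Lambda^i\max_{j\le i}\bar C_j\Big)\Big).$$
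*If $\bar C_1=0$, it also has $\mathrm E[R^1(T)]=O(\sqrt{KT\ln(2KMT)})$.*

With unknown budgets it cannot.

**Theorem 1.** *Let $M\ge2$ and $0<B\le T/4$. Consider unit-variance Gaussian instances that are regular with $\lambda=0$. Suppose a budget-free algorithm has $\mathrm E[R^1(T)]\le B$ on all of them whenever $C_1=0$. Then on one of them, without any corruption,*
$$\mathrm E[R^2(T)]\ge\min\Big\{\frac T4,\ \frac{(K-1)T^2}{16B^2}\Big\}.$$

**Remark 1.** Once the second objective makes an arm look bad, the agent rarely pulls it. The agent then misses any small advantage of that arm on the first objective.

### 4.2 Characterization

**Theorem 2.** *For any $K\ge2$, $M\ge1$ and $\lambda\ge0$, the following are equivalent.*

*(a) $L$ is attainable.*

*(b) $L$ is admissible.*

*(c) For every $\eta>0$, an algorithm that knows neither $T$ nor the budgets satisfies*
$$\mathrm E[R^i(T)]\le O(\log T)+\sum_j(L_{ij}+\eta)C_j\qquad\text{for all } i\in[M] \text{ and } T\ge2.$$
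*The $O(\log T)$ term depends on the instance, $\lambda$, $L$ and $\eta$, but not on the adversary.*

Hence noise, bandit feedback and an adaptive adversary do not shrink the region. The next two theorems describe it.

**Theorem 3.** *(i) Let $\lambda=0$ and $K\ge M$. Then $L$ is admissible if and only if, for all $k\ge1$ and all distinct $i_1,\dots,i_k\in[M]$,*
$$L_{i_1i_2}L_{i_2i_3}\cdots L_{i_ki_1}\ge(2/k)^k.\tag{3}$$
*For every $\lambda\ge0$ and $K\ge2$, the inequalities (3) with $k\le K$ remain necessary.*

*(ii) Let $M=2$, $\lambda>0$ and $\sigma=\min\{L_{12},(L_{11}-2)/\lambda,2/\lambda\}$. Then $L$ is admissible for all $K$ if and only if*
$$L_{22}\ge2,\qquad\sigma>0,\qquad\sigma L_{21}\ge(1+\lambda\sigma/2)^2.$$

**Remark 2.** The case $k=2$ gives $L_{ij}L_{ji}\ge1$, so no entry can vanish. Longer cycles show that partial protection is expensive. Suppose $K\ge M$ and each objective is shielded from the next one, in the sense that $L_{i,i+1}\le\varepsilon$. Then $L_{M1}\ge(2/M)^M\varepsilon^{-(M-1)}$, even if the objectives do not conflict at all.

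Call $s\in(0,\infty)^M$ *compatible* if $s_i\ge\lambda s_j$ for all $j<i$. For a table $x$, define
$$\rho_s(x,b)=\min\{\rho\ge0:\ x(b)-x(a)+\rho s\in\mathcal G\ \text{ for all }a\}.\tag{4}$$
This measures the corruption needed to make $b$ optimal, when objective $j$ is measured in units of $s_j$.

**Theorem 4.** *Let $\lambda\ge0$.*

*(i) For every compatible $s$, the matrix $L_{ij}=4i\,s_i/s_j$ is admissible. A valid rule plays an arm minimizing $\rho_s(x,\cdot)$.*

*(ii) If $K\ge M$ and $L$ is admissible, then some compatible $s$ satisfies $L_{ij}\ge s_i/(Ms_j)$ for all $i,j$.*

*(iii) Every admissible $L$ satisfies $L_{i1}\ge\lambda^{i-1}$ for all $i$.*

**Remark 3.** The lexicographic order refuses any exchange rate between objectives. Yet for $K\ge M$, every guarantee of the form (1) is matched within a factor $4M^2$ by a rule that fixes such rates in advance.

**Remark 4.** Xue *et al.* [2025] ask whether the input $\lambda$ can be dropped. For guarantees of the form (1) with $M\ge2$ it cannot: by (iii), no finite matrix serves all $\lambda$.

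## 5 Algorithms

Fix an admissible $L$ with rule $P$, and an accuracy $\theta\in(0,1/8]$. In this section and in Appendices E and F, $O(\cdot)$ hides factors depending only on $M$, $\lambda$ and $L$. The notation $O_\theta(\cdot)$ also allows dependence on $\theta$. For an interval $I$ of rounds, let
$$\hat\mu_I(a)=\frac1{|I|}\sum_{t\in I}\frac{\mathbb I(a_t=a)}{\pi_t(a)}\tilde r_t(a),\qquad c_I=\frac1{|I|}\sum_{t\in I}c_t.$$

### 5.1 Gap-free Method: PBP

Pessimistic Block Play (PBP) plays the one-round game on estimates from the previous block. Blocks grow slowly, so each unit of corruption is charged only $1+\theta$ times. The estimates are lower confidence bounds. As a result, the loss of $P$ depends only on the width of the optimal arm, and bad arms can be sampled sparsely.

**Algorithm 1: PBP** with horizon $N$

1. Set $W_1=\lceil40K\theta^{-3}\ln(2KMN^2)\rceil$, $W_{k+1}=\lfloor(1+\theta)W_k\rfloor$ and $\varepsilon_k=\sqrt{W_1/W_k}$. Let $g_1\equiv1$ and let $p_1$ be uniform.
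2. For $k=1,2,\dots$:
   - Set $q_k(a)=\frac\theta K(\varepsilon_k/g_k(a))^2$.
   - During a block $I_k$ of $W_k$ rounds, use $\pi_t=q_k+(1-\sum_aq_k(a))\,p_k$.
   - Set $x_k(a)=\hat\mu_{I_k}(a)-\theta g_k(a)\mathbf 1$ and $p_{k+1}=P(x_k)$.
   - Set $g_{k+1}(a)=\min\{1,\max\{\varepsilon_{k+1},\rho_{\mathbf 1}(x_k,a)\}\}$.

**Theorem 5.** *For every $T\le N$ and $i\in[M]$, PBP satisfies*
$$\mathrm E[R^i(T)]\le\sum_j(L_{ij}+O(\theta))C_j+O\big(\theta^{-3/2}\sqrt{KN\ln(2KN)}\big).$$

### 5.2 Problem-dependent Method: AIP

Audited Incumbent Play (AIP) keeps an incumbent arm and audits every other arm against it. A failed audit is repeated with more samples in a shorter window, so all failures together take only an $O(\theta)$ fraction of the time. If the most precise audit fails, AIP switches to PBP.

**Algorithm 2: AIP**

Set $\kappa=\frac{160}\theta\ln\frac{128M}{\theta^2}$, $w_\ell=2^{-\ell}$ and $b=1$. Phase $n=1,2,\dots$ lasts $N=2^n$ rounds and runs as follows.

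1. Let $\bar\ell$ be the largest $\ell\ge1$ with $4^\ell\le\theta^7N/(\kappa Kn^6)$. If none exists, play $b$ throughout the phase and go to step 5.
2. Put every $a\ne b$ at level $1$. An arm at level $\ell$ is played with probability $q_\ell=\kappa\ell^34^\ell/N$, multiplied by $n$ if $\ell=\bar\ell$. The remaining probability goes to $b$.
3. Each $a\ne b$ divides time into its own consecutive windows, of length $\lceil\theta N/\ell^2\rceil$ at level $\ell$. After a window $I$, compute $\hat d=\hat\mu_I(b)-\hat\mu_I(a)$. The window *passes* if both tests hold:
   - (T1) $\hat d+2(w_\ell+\theta\|\hat d\|)\mathbf 1\in\mathcal G$;
   - (T2) $w_\ell\le\theta\|\hat d\|$ or $\ell=\bar\ell$.
4. If a window fails at $\ell<\bar\ell$, move $a$ to level $\ell+1$. If it fails at $\bar\ell$, raise an *alarm* and run a fresh PBP with horizon $N$ for the rest of the phase.
5. The *nominal arm* $\bar a_t$ is $b$ until an alarm and $a_t$ after it. The next incumbent is the nominal arm of a uniformly random round of this phase.

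**Theorem 6.** *Let $\delta$ be the smallest positive value of $D(a)$. There is $\theta_0>0$, depending only on $M$, $\lambda$ and $L$, such that for $\theta\le\theta_0$, all $T\ge2$ and all $i\in[M]$, AIP satisfies*
$$\mathrm E[R^i(T)]\le\sum_j(L_{ij}+O(\theta))C_j+O_\theta\Big(\ln T\sum_{\Delta^i(a)>0}\frac{\ln^3(2/\Delta^i(a))}{\Delta^i(a)}+\frac{K\ln^6(2K/\delta)}\delta\Big).$$

**Remark 5.** Take $s_i=\Lambda^i$ in Theorem 4(i) and a small enough $\theta$. If all $C_j\le C$, the corruption term is at most $5M^2\Lambda^iC$, and the algorithm runs in polynomial time. The corresponding term of Xue *et al.* [2025] for unknown $C$ is of order $KC(\log T)^2\sum_a1/\Delta^i(a)$. Their bound holds with high probability, while ours holds in expectation.

## 6 Conclusion and Future Work

We characterized the linear corruption guarantees available in lexicographic bandits with unknown objective-wise budgets. Strict priorities are not among them. Every available guarantee can be approached with logarithmic regret.

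Several questions remain. For $M\ge3$ and $\lambda>0$, the exact criterion is the one-round game, and our closed form loses a factor $4M^2$. We give no efficient rule for a general admissible matrix. We have also not optimized the stochastic term of Theorem 6, which contains extra logarithms of the gaps and constants depending on $M$, $\lambda$, $L$ and $\theta$.

## A Auxiliary Lemmas

**Lemma 1.** *(i) $\mathcal G$ is a closed cone, and $d'\ge d\in\mathcal G$ implies $d'\in\mathcal G$. The sum of two members with disjoint supports is a member.*

*(ii) There is $h\ge\mathbf 1$ with $h\cdot d\ge\|d\|$ on $\mathcal G$. Let $H=h\cdot\mathbf 1$. If $d$ and $\rho\mathbf 1-d$ lie in $\mathcal G$, then $\|d\|\le H\rho$.*

*(iii) If $d$ and $y-d$ lie in $\mathcal G$, then $m_i=\max\{d_i,y_i-d_i\}$ satisfies $m_1\le y_1$ and $m_i\le y_i+\lambda\max_{j<i}m_j$.*

*Proof.* A vector lies in $\mathcal G$ exactly when each negative coordinate $d_i$ has an earlier coordinate with $\lambda d_j\ge|d_i|$. This gives (i).

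For (ii), define $h_j=1+\lambda\sum_{i>j}(h_i+1)$ downward from $j=M$. On $\mathcal G$, the positive and negative parts satisfy $d_i^-\le\lambda\sum_{j<i}d_j^+$. Hence
$$h\cdot d-\sum_i|d_i|=\sum_j(h_j-1)d_j^+-\sum_i(h_i+1)d_i^-\ge0.$$
The second claim follows from $h\cdot(\rho\mathbf 1-d)\ge0$.

For (iii), write $d_i=y_i-(y-d)_i$ and apply the definition of $\mathcal G$ to $y-d$. Then exchange the roles of $d$ and $y-d$. ∎

We often use one special case of (2). Given $x$, an arm $b$ and $c\ge0$, *tilt* the table by setting $\mu(b)=x(b)+c$ and $\mu(a)=x(a)-c$ for $a\ne b$. If $x(b)-x(a)+2c\in\mathcal G$ for all $a\neq b$, then $p=P(x)$ satisfies
$$\sum_{a\ne b}p(a)\,(x(b)-x(a)+2c)\le Lc.\tag{5}$$

**Lemma 2.** *Let $L$ be admissible and $c\ge0$.*

*(i) If $d$ and $2c-d$ lie in $\mathcal G$, then $d\le Lc$.*

*(ii) Let $\mu$ be regular, $x(a)\le\mu(a)+c$ for all $a$, and $x(a_*)\ge\mu(a_*)-c$. Then $p=P(x)$ satisfies $\sum_ap(a)\Delta(a)\le Lc$.*

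*Proof.* (i) Replacing $c$ by $c+\epsilon\mathbf 1$ and letting $\epsilon\to0$, we may assume $h\cdot(2c-d)>0$. Let $x(1)=0$ and $x(a)=d-2c$ for $a\ge2$. Tilting arm $1$ by $0$ gives $(1-p(1))(2c-d)\le0$, so $p(1)=1$. Tilting arm $2$ by $c$ then gives $d\le Lc$.

(ii) Let $\mu'(a)=\min\{\mu(a),x(a)+c\}$ coordinatewise. Then $\mu'(a_*)=\mu(a_*)$ and $\mu'\le\mu$. So $\mu'$ is regular and its gaps are at least those of $\mu$. Also $|\mu'(a)-x(a)|\le c$ for all $a$. Apply (2) to $\mu'$. ∎

**Lemma 3.** *Let $I$ be an interval of $W$ rounds starting at a stopping time, with $W$, $q$ and $w\le1$ determined at its start. Suppose $\pi_t(a)\ge q$ while $I$ runs. Given the past, the probability that $I$ is completed and $|\hat\mu_I(a)-\mu(a)|\le c_I+w\mathbf 1$ fails is at most $2M\exp(-qWw^2/40)$.*

*Proof.* Fix an objective and drop the indices. Let $\pi=\pi_t(a)$, $J=\mathbb I(a_t=a)/\pi$ and $\xi=r-\mu$. Then
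$$X_t:=\tilde rJ-\mu-z=\xi J+(\mu+z)(J-1).$$
Given the past, $J$ is independent of $(\xi,z)$. For $|\gamma|\le q/4$,
$$\mathrm Ee^{2\gamma\xi J}\le1-\pi+\pi e^{2\gamma^2/\pi^2}\le e^{4\gamma^2/q}.$$
Since $|\mu+z|\le2$ and $e^u\le1+u+u^2$ for $|u|\le1$, we also have $\mathrm Ee^{2\gamma(\mu+z)(J-1)}\le e^{16\gamma^2/q}$. By Cauchy–Schwarz, $\mathrm Ee^{\gamma X_t}\le e^{10\gamma^2/q}$.

Set $X_t=0$ after an interruption, and apply Chernoff's bound with $\gamma=\pm qw/20$. The average of $z$ is at most the corresponding coordinate of $c_I$ in absolute value. A union bound over objectives finishes the proof. ∎

## B Proofs of Proposition 1 and Theorem 1

**Proposition 1.** Pull the active arms in turn. After $n$ pulls of each, let $\bar\mu$ be the table of sample means and $w_j=\sqrt{2\ln(2KMT^2)/n}+\bar C_j/n$. Discard $b$ if $\bar\mu(b)-\bar\mu(a)+2w\notin\mathcal G$ for some active $a$. If no arm remains, play arbitrarily.

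With probability at least $1-1/T$, all sample means are always within $w$ of the true means. On this event $a_*$ is never discarded, and every survivor $b$ has $4w-\Delta(b)\in\mathcal G$. Lemma 1(iii) gives $\Delta^i(b)\le4\Lambda^i\max_{j\le i}w_j$. So an arm with $\Delta^i(b)>0$ is pulled at most
$$1+\frac{128(\Lambda^i)^2\ln(2KMT^2)}{\Delta^i(b)^2}+\frac{8\Lambda^i\max_{j\le i}\bar C_j}{\Delta^i(b)}$$
times, which proves the first bound. For the second, split the arms at gap $\sqrt{K\ln(2KMT)/T}$. ∎

**Theorem 1.** Consider the uncorrupted instance with $\mu(1)=\mathbf e_2$ and $\mu(a)=0$ for $a\ge2$, with independent noise coordinates. Let $n_a$ be the expected number of pulls of $a$, so $\mathrm E[R^2(T)]=\sum_{a\ge2}n_a$.

Fix $a\ge2$ and let $\epsilon=4B/T$. Change the mean of $a$ to $\epsilon\mathbf e_1+\mathbf e_2$, and let the adversary subtract $\mathbf e_2$ from its rewards. Now $a$ is best on every objective and $C_1=0$. The guarantee forces at least $T-B/\epsilon=3T/4$ expected pulls of $a$.

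The KL divergence from the first observation law to the second is $\epsilon^2n_a/2$. By Pinsker's inequality, $3T/4\le n_a+T\epsilon\sqrt{n_a}/2$. Hence $n_a\ge\min\{T/4,\epsilon^{-2}\}$. Sum over $a$. ∎

## C Proof of Theorem 2

**(a) implies (b).** Fix $x$. Each regular $\mu$ defines, through (2), a closed subset of the simplex. By compactness, it suffices to handle finitely many $\mu$ at once. A common positive scaling and translation preserves regularity and (2). So we may assume that $x$ and these tables have entries in $[0,1]$.

Under each $\mu$, use standard Gaussian noise and let the adversary add $x(a)-\mu(a)$ in every round. The budgets are $Tc$, and the law of the observations does not depend on $\mu$. Let $p_T$ be the vector of expected pull frequencies. By (1), $\sum_ap_T(a)\Delta(a)\le Lc+o(1)\mathbf 1$ for each of these tables. Any limit point of $p_T$ satisfies (2) for all of them.

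**(b) implies (a).** Use Theorem 5 with $N=T$ and $\theta=\min\{1/8,T^{-1/5}\}$. Since $C_j\le T$, the excess over $\sum_jL_{ij}C_j$ is $\widetilde O(\sqrt K\,T^{4/5})$.

**(b) implies (c).** This is Theorem 6 with $\theta$ small enough.

**(c) implies (b).** Every matrix $(L_{ij}+\eta)$ is attainable, hence admissible. For fixed $x$, the sets of valid distributions are nonempty, compact and nested in $\eta$. A point in their intersection is valid for $L$. ∎

## D Proofs of Theorems 3 and 4

**Lemma 4.** *Let $L$ be admissible, and let $S_1,\dots,S_k$ be disjoint nonempty subsets of $[M]$ with $k\le K$. Put $f_m=\min S_m$, $l_m=\max S_m$ and $r_m=|S_m|-1$, with $m$ taken cyclically. If $\lambda>0$, then*
$$\prod_m\lambda^{-r_m}L_{l_mf_{m+1}}\ge k^{-k}.$$
*If all the sets are singletons, then $\prod_mL_{f_mf_{m+1}}\ge(2/k)^k$ for every $\lambda\ge0$.*

*Proof.* Write $S_m=\{j_0<\dots<j_r\}$. Let $v_m$ vanish outside $S_m$, equal $1$ at $j_0$, and equal $(-1)^{r-u}\lambda^u$ at $j_u$ for $u\ge1$. Put $v_m'=2\mathbf e_{f_m}-v_m$. Both vectors equal $1$ at $j_0$. In both, a negative entry $-\lambda^u$ at $j_u$ is preceded by $+\lambda^{u-1}$ at $j_{u-1}$. So $v_m,v_m'\in\mathcal G$, and $v_m$ equals $\lambda^{r_m}$ at $l_m$.

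For $k=1$, apply Lemma 2(i) with $c=\mathbf e_{f_1}$ and $d=v_1$. In the singleton case use $d=2\mathbf e_{f_1}$ instead.

For $k\ge2$, take any $t_1,\dots,t_k>0$ and set $x(m)=-t_mv_m$. Make any remaining arms copies of arm $k$. Let $p_m$ be the probability that $P(x)$ gives to arm $m$ and its copies.

Tilt arm $m+1$ by $c=t_{m+1}\mathbf e_{f_{m+1}}$. Copies of that arm get the gap $2c\in\mathcal G$. Any other arm $m'$ gets the gap $t_{m'}v_{m'}+t_{m+1}v'_{m+1}$, which lies in $\mathcal G$ by Lemma 1(i). Only arm $m$ and its copies have a nonzero gap on objective $l_m$. Therefore (5) gives
$$p_m\le\omega_m\,t_{m+1}/t_m,\qquad\omega_m=\lambda^{-r_m}L_{l_mf_{m+1}}.$$
Summing over $m$ yields $1\le\sum_m\omega_mt_{m+1}/t_m$. The infimum of the right side over $t$ is $k(\prod_m\omega_m)^{1/k}$, which proves the first claim.

For singletons, the tilt $c/2$ already makes the table regular, for every $\lambda$. This replaces each $\omega_m$ by $L_{f_mf_{m+1}}/2$. ∎

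We also use a standard separation fact. Let $g(a)\in\mathbb R^M$ for $a\in[K]$, and let $y\ge0$. If no distribution $p$ has $\sum_ap(a)g(a)\le y$, then some $u\ge0$ has $\min_au\cdot g(a)>u\cdot y$. After a perturbation and rescaling,
$$u_j>0\ \text{ for all }j,\qquad\min_au\cdot g(a)=1>u\cdot y.\tag{6}$$
Throughout the proof of Theorem 3, let $A=L/2$.

**Theorem 3(i).** Necessity is Lemma 4. For sufficiency, let $g_j(a)=\max_{a'}x^j(a')-x^j(a)\ge0$ and $y_i=\min_a(Ag(a))_i$.

Suppose (6) holds. Then $y_i\ge\min_jA_{ij}/u_j$, and we let $f(i)$ attain this minimum. The map $f$ has a cycle, say of length $k$. By the AM–GM inequality and (3),
$$u\cdot y\ge\sum_{i\in\text{cycle}}A_{if(i)}\frac{u_i}{u_{f(i)}}\ge k\Big(\prod_{i\in\text{cycle}}A_{if(i)}\Big)^{1/k}\ge1.$$
This contradicts (6), so some $p$ has $\sum_ap(a)g(a)\le y$.

Let $\mu$ be regular with optimal arm $b$, and let $c$ be as in (2). Then $0\le\Delta(a)\le g(a)-g(b)+2c$ for all $a$, which implies $g(b)\le2c$. Since $A_{ii}\ge1$ by (3),
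$$\sum_ap(a)\Delta(a)\le Ag(b)+(2c-g(b))\le Ag(b)+A(2c-g(b))=Lc.\quad∎$$

**Theorem 3(ii), necessity.** Lemma 4 gives $L_{22}\ge2$. For $r>0$, take $n$ arms equal to $(0,-r)$ and one arm equal to $(-1,\lambda)$. Let $q$ be the probability of the last arm, and let $b$ be a least likely arm among the first $n$. We apply (5) three times.

- Tilting $b$ by $(0,r/2)$ gives $q\le A_{12}r$ on objective 1.
- Tilting $b$ by $(r/(2\lambda),0)$ gives $q+(1-1/n)r/\lambda\le A_{11}r/\lambda$ on objective 1.
- Tilting the last arm by $(1/2,0)$ gives $(1-q)(\lambda+r)\le A_{21}$ on objective 2.

Let $\alpha'=\min\{A_{12},(A_{11}-1)/\lambda\}$ and $n\to\infty$. We obtain $A_{21}\ge(1-\alpha'r)(\lambda+r)$ for all $r>0$, which forces $\alpha'>0$. If $\alpha'\lambda<1$, take $r=(1-\alpha'\lambda)/(2\alpha')$. Otherwise let $r\to0$. In both cases $\alpha=\sigma/2$ satisfies $4\alpha A_{21}\ge(1+\lambda\alpha)^2$, as claimed.

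**Theorem 3(ii), sufficiency.** With $\alpha=\sigma/2$, the condition gives $A_{21}\ge\lambda$ and $\alpha\lambda+2\sqrt{\alpha(A_{21}-\lambda)}\ge1$. Let $\psi_1(a)$ and $\psi_2(a)$ be the shortfalls of $x^1(a)$ and of $x^2(a)+\lambda x^1(a)$ from their maxima over the arms. Put
$$g=(\psi_1,\ \psi_2-\lambda\psi_1),\qquad y_1=\min_a(\psi_1+\alpha\psi_2),\qquad y_2=\min_a(\psi_2+(A_{21}-\lambda)\psi_1).$$

Suppose (6) holds, and let $v=(u_1-\lambda u_2,u_2)$. Then $v\cdot\psi(a)\ge1$ for all $a$. Some arm has $\psi_2=0$, so $v_1>0$. It follows that
$$y_1\ge\min\{1/v_1,\ \alpha/v_2\},\qquad y_2\ge\min\{(A_{21}-\lambda)/v_1,\ 1/v_2\}.$$
If the minimum for some $y_i$ equals $1/v_i$, then $u\cdot y\ge1$ because $u\ge v$. Otherwise,
$$u\cdot y\ge\alpha\lambda+\alpha v_1/v_2+(A_{21}-\lambda)v_2/v_1\ge1.$$
Both cases contradict (6), so some $p$ has $\sum_ap(a)g(a)\le y$.

Let $\mu$ be regular with optimal arm $b$, and let $c$ be as in (2). Then $\Delta(a)\le g(a)-g(b)+2c$, so the right side lies in $\mathcal G$ for all $a$. This gives $\psi_1(b)\le2c_1$ and $\psi_2(b)\le2c_2+2\lambda c_1$. The two regrets of $p$ are therefore at most
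$$\alpha\psi_2(b)+2c_1\le(Lc)_1\qquad\text{and}\qquad A_{21}\psi_1(b)+2c_2\le(Lc)_2.\quad∎$$

**Theorem 4(i).** Let $\mu$ be regular, let $c$ be as in (2), and put $\gamma=\max_jc_j/s_j$. Then $\rho_s(x,a_*)\le2\gamma$. So the chosen arm $b$ has $x(b)-x(a_*)+2\gamma s\in\mathcal G$, and hence $4\gamma s-\Delta(b)\in\mathcal G$. By Lemma 1(iii), compatibility and induction on $i$,
$$\Delta^i(b)\le4\gamma is_i\le\sum_j4i(s_i/s_j)c_j.$$

**Theorem 4(ii).** Form a directed multigraph on $[M]$. For all $i,j$, add an *$L$-edge* $i\to j$ of weight $ML_{ij}$. If $\lambda>0$, also add a *priority edge* $j\to i$ of weight $1/\lambda$ whenever $j<i$. All weights are positive, by (3) with $k\le2$.

Priority edges increase the index, so every simple cycle contains $k\ge1$ $L$-edges. Deleting them leaves $k$ disjoint increasing paths, some of which may be single vertices. Apply Lemma 4 to their vertex sets. It shows that the weights on the cycle have product at least $M^kk^{-k}\ge1$.

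Let $s_i$ be the smallest weight product of a walk starting at $i$, including the empty walk. The minimum is attained on a simple path, so $s_i>0$. An edge $i\to j$ of weight $\omega$ gives $s_i\le\omega s_j$. The $L$-edges yield $L_{ij}\ge s_i/(Ms_j)$, and the priority edges yield compatibility.

**Theorem 4(iii).** For $\lambda>0$, apply Lemma 4 with $k=1$ and $S_1=[i]$. For $\lambda=0$, the claim reduces to $L_{11}\ge1$, which follows from (3). ∎

## E Proof of Theorem 5

If $W_1\ge N$, the bound is trivial, so assume $W_1<N$. Suppose $m$ blocks have started by round $T$. In this proof, write $c_k=c_{I_k}$ and $g_k^*=g_k(a_*)$. Let $\Gamma=\sum_{t\le T}\sum_jc_{t,j}$.

Since $q_k(a)W_k(\theta g_k(a))^2=\theta^3W_1/K$, Lemma 3 shows that with probability at least $1-1/N$, all completed blocks and all arms satisfy
$$x_k(a)\le\mu(a)+c_k,\qquad x_k(a_*)\ge\mu(a_*)-c_k-2\theta g_k^*\mathbf 1.\tag{7}$$
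The complementary event contributes at most $1$ to the expected regret. On the event (7), we bound $\sum_t\sum_a\pi_t(a)\Delta^i(a)$.

**Exploitation.** Lemma 2(ii) gives $\sum_ap_{k+1}(a)\Delta(a)\le L(c_k+2\theta g_k^*\mathbf 1)$.

**Exploration.** Let $\gamma_k=\|c_k\|+\theta g_k^*$. By (7), $x_k(a_*)-x_k(a)\ge\Delta(a)-2\gamma_k\mathbf 1$ for all $a$. This has two consequences. First, $\rho_{\mathbf 1}(x_k,a_*)\le2\gamma_k$, so
$$g_{k+1}^*\le\varepsilon_{k+1}+2\gamma_k.\tag{8}$$
Second, $(\rho_{\mathbf 1}(x_k,a)+2\gamma_k)\mathbf 1-\Delta(a)\in\mathcal G$. By Lemma 1(ii) and $D(a)\le1$, we get $D(a)\le H(g_{k+1}(a)+2\gamma_k)$. Hence
$$\sum_aq_{k+1}(a)D(a)\le\theta H(\varepsilon_{k+1}+2\gamma_k).$$

**Summation.** Let $S=\sum_{k\le m}W_k\varepsilon_k$ and $Y=\sum_{k\le m}W_kg_k^*$. By (8), $Y\le S+2(1+\theta)(\Gamma+\theta Y)$, so $Y\le2S+5\Gamma$. Since $W_{k+1}\ge(1+\theta/2)W_k$ and $W_m\le2N$, we have $\theta S=O(\sqrt{W_1N})$.

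Using $W_{k+1}\le(1+\theta)W_k$, the total is at most
$$W_1+(1+\theta)\sum_{t\le T}(Lc_t)_i+O(\theta)(S+\Gamma+Y)\le\sum_{t\le T}(Lc_t)_i+O(\theta)\Gamma+O(\sqrt{W_1N}).$$
Take expectations. ∎

## F Proof of Theorem 6

Truncate the last phase at round $T$, keeping $N=2^n$ as its formal length. For phase $n$ with incumbent $b$, define
$$Z_n=ND(b)+\sum_{t\in\text{phase }n}\sum_jc_{t,j},\qquad\zeta=\frac{2n^2Z_n}{\theta N},\qquad\omega_n=2\theta^{-7/2}n^3\sqrt{\kappa K/N},$$
$$u_n=\frac{N\omega_n}\theta\,\mathbb I(4\omega_n>\theta\delta)+Kn^4\min\{1,\omega_n\}.$$
The indicator is nonzero only if $2^n=O_\theta(Kn^6/\delta^2)$, which forces $n=O_\theta(\ln(2K/\delta))$. The second terms sum to $O_\theta(K\ln^5(2K))$. Therefore
$$U:=\sum_{n\ge1}u_n=O_\theta\big(K\ln^6(2K/\delta)/\delta\big).\tag{9}$$

If $\bar\ell$ does not exist, then $\omega_n>1$, and the regret of the phase is at most $N\le u_n$. In every other phase, the definition of $\bar\ell$ gives
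$$\bar\ell\le n,\qquad\theta^3N\ge Kn^2,\qquad q_\ell\le\frac{\theta^3}{Kn^2},\qquad\frac{\omega_n}2\le\bar w:=w_{\bar\ell}<\omega_n.\tag{10}$$
In particular, before an alarm $b$ is played with probability at least $1/2\ge q_\ell$.

**Step 1: accurate windows.** Call a completed level-$\ell$ window $I$ of arm $a$ *accurate* if
$$|\hat d-(\mu(b)-\mu(a))|\le2c_I+w_\ell\mathbf 1.$$
Let $F_\ell(a)$ be the event that some completed level-$\ell$ window of $a$ in this phase is inaccurate. There are at most $\ell^2/\theta$ completed windows at that level. Apply Lemma 3 to both arms with $w=w_\ell/2$. Given the start of the phase,
$$\Pr(F_\ell(a))\le\frac{4M\ell^2}\theta\Big(\frac{\theta^2}{128M}\Big)^\ell\le\theta8^{-\ell}.\tag{11}$$
At level $\bar\ell$ the exponent is multiplied by $n$, so also $\Pr(F_{\bar\ell}(a))\le8^{-n}$.

An accurate window has $\|\hat d-\Delta(a)\|\le D(b)+2\|c_I\|+w_\ell\le\zeta+w_\ell$. It therefore passes in each of the following situations.

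- (P1) $\ell=\bar\ell$ and $\zeta\le\bar w$. Here $\hat d+2\bar w\mathbf 1\ge\Delta(a)$.
- (P2) $\zeta\le\theta D(a)$ and $w_\ell\le\theta D(a)/2$. Here $\|\hat d\|\ge D(a)/2$, so $\theta\|\hat d\|\ge w_\ell$ and $2\theta\|\hat d\|\ge\zeta$.

**Step 2: nominal regret before an alarm.** If $D(b)=0$, this regret is zero. If $0<\theta D(b)<\bar w$, it is at most $ND(b)\le u_n$. So assume $\bar w\le\theta D(b)$, and partition these rounds into the windows of $a_*$.

Consider an accurate window $I$ that passes. By (T1),
$$2c_I+(3w_\ell+2\theta\|\hat d\|)\mathbf 1-\Delta(b)\in\mathcal G.$$
Accuracy gives $\|\hat d\|\le D(b)+2\|c_I\|+w_\ell$, and (T2) gives $w_\ell\le\theta\max\{\|\hat d\|,D(b)\}$. Together these imply $w_\ell+\theta\|\hat d\|=O(\theta)(D(b)+\|c_I\|)$. By Lemma 2(i),
$$\Delta(b)\le Lc_I+O(\theta)(D(b)+\|c_I\|)\mathbf 1.$$
Summing over such windows gives at most $L\sum_tc_t+O(\theta)Z_n\mathbf 1$, where $t$ ranges over the rounds before the alarm.

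At each level, at most one window fails or is unfinished. These windows have total length at most $\sum_\ell2\theta N/\ell^2\le4\theta N$. By (11), the inaccurate windows have expected total length at most $\theta N$, given $b$. These two groups cost at most $5\theta\,\mathrm E[ND(b)]\le5\theta\,\mathrm EZ_n$.

**Step 3: regret after an alarm.** Apply Theorem 5 conditionally on the history at the alarm. The corruption in the remaining rounds is charged with coefficients $L_{ij}+O(\theta)$. There is also an overhead $O(\Omega)$, where $\Omega=\theta^{-3/2}\sqrt{KNn}\le N$.

By (P1), an alarm implies $\zeta>\bar w$ or $F_{\bar\ell}(a)$ for some $a$. In the first case, (10) gives
$$\theta Z_n=\frac{\theta^2N\zeta}{2n^2}\ge\frac\Omega2.$$
The second case has probability at most $K8^{-n}$, and $NK8^{-n}\le u_n$. So the expected overhead is $O(\theta\,\mathrm EZ_n+u_n)$.

Let $V_n=\mathrm E\sum_{t\in\text{phase }n}\Delta(\bar a_t)$. Steps 2 and 3 charge disjoint sets of rounds to $L$. Hence, in every phase,
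$$V_n\le L\,\mathrm E\sum_{t\in\text{phase }n}c_t+O(\theta\,\mathrm EZ_n+u_n)\mathbf 1.\tag{12}$$

**Step 4: the incumbents.** The next incumbent $b'$ is a uniformly chosen nominal arm. By Lemma 1(ii),
$$\mathrm E[2^{n+1}D(b')]=2\,\mathrm E\sum_{t\in\text{phase }n}D(\bar a_t)\le2h\cdot V_n.$$
Summing over the phases and using (12),
$$\sum_n\mathrm EZ_n\le2+O\Big(\sum_jC_j+U\Big)+O(\theta)\sum_n\mathrm EZ_n.$$
Choose $\theta_0$ so that the last coefficient is at most $1/2$. Since $U\ge2$,
$$\sum_n\mathrm EZ_n=O\Big(\sum_jC_j+U\Big).\tag{13}$$

**Step 5: the audits.** Let $Q(a)$ be the sum of $\pi_t(a)$ over the rounds of the phase before an alarm. The expected regret on objective $i$ exceeds $V_n^i$ by
$$\mathrm E\sum_{a\ne b}Q(a)(\Delta^i(a)-\Delta^i(b))\le\theta\,\mathrm EZ_n+\mathrm E\sum_{a\ne b:\ \Delta^i(a)>0}Q(a)\Delta^i(a).$$
Fix an arm $a$ in the last sum. By (10), $Q(a)\le\theta^3N/(Kn^2)$. There are three cases.

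- If $\theta D(a)<\zeta$, then $Q(a)D(a)\le2\theta Z_n/K$.
- If $\theta D(a)<4\bar w$, then $4\omega_n>\theta\delta$, and $Q(a)D(a)\le u_n/K$.
- Otherwise, let $\ell_a$ be the least $\ell$ with $w_\ell\le\theta D(a)/2$. Then $\ell_a<\bar\ell$. By (P2), arm $a$ can leave a level $\ell\ge\ell_a$ only on $F_\ell(a)$. Hence
$$Q(a)\le\kappa\ell_a^34^{\ell_a}+\sum_{\ell<\bar\ell}Nq_{\ell+1}\,\mathbb I(F_\ell(a)).$$

By (11), the last sum has expectation $O(\kappa)+O(\kappa n^4\bar w)=O_\theta(1+u_n/K)$. Also $2^{\ell_a}<4/(\theta D(a))$ and $D(a)\ge\Delta^i(a)$. The audits of one phase therefore cost at most
$$O(\theta)\,\mathrm EZ_n+O_\theta\Big(u_n+\sum_{\Delta^i(a)>0}\frac{\ln^3(2/\Delta^i(a))}{\Delta^i(a)}\Big).$$

At most $\log_2(T+1)$ phases start by round $T$. Add this bound to (12), sum over the phases, and apply (13) and (9). ∎
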